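\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathbb J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\title{The realized cost of incentives to mitigate epidemics:\\ An asymptotic zero-variance principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the finite state Stackelberg mean field game of Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere, a regulator pays agents according to their health history. With $N$ agents the regulator's cost is random, and this random variable is what their numerical method samples and differentiates. We ask what its fluctuations and its gradient reveal about the contract. We take risk-neutral agents, smooth coefficients and bounded contracts.

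When every transition keeps a positive flux, the standard deviation of the cost per capita is comparable, up to $O(1/N)$, to $N^{-1/2}$ times the residual of the contract in the social planner's adjoint equation. The leading risk therefore vanishes exactly at Pontryagin extremals. A mildly risk-averse regulator pays a bounded total premium for these contracts and a premium of order $N$ for the others. On a bounded-variation class of such contracts that contains an extremal, the loss proposed for computing Nash equilibria selects the planner's extremals instead.

We also find the large population limit of the pathwise gradient used to train the regulator. In the SIR and SEIRD models with the published parameters, every smooth schedule of partial reduction in transmission comes from a contract at which this limit vanishes. A likelihood ratio gradient is asymptotically unbiased, and its error at smooth extremals is $O(N^{-1/2})$.
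\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} 92D30, 49N80, 91B41, 60J27, 65C05.}

\section{Introduction}

An authority that uses payments to slow an epidemic settles its accounts with one finite population, along one course of the disease. Mean field models describe the average of its bill. They leave out the chance infections and recoveries that make the bill uncertain.

In \cite{ACDL} this problem is modeled as a Stackelberg game between a regulator and agents who control their contact factors. To solve it, that paper simulates $N$ agents, records the cost $\J^N$ that the regulator incurs per capita, and trains neural networks on this sample. The sample is introduced as an estimate of its mean. We study the random variable itself. How much risk does a contract leave with the regulator, and does a sample carry enough information to recognize a good contract?

It turns out that the variance of $\J^N$ measures the failure of the adjoint equation of Pontryagin's principle, whereas the pathwise gradient of $\J^N$ does not. Both facts come from one identity: $\J^N$ is the action of the social planner's Hamiltonian, evaluated along the random path of the population.

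\subsection{Two charges in the SIR model}

In the SIR model of \cite{ACDL}, a contract specifies recommended contact levels, a charge $z_{\rm inf}(t)$ for becoming infected and a charge $z_{\rm rec}(t)$ for recovering. Each charge is offset by a continuous payment equal to its expected amount. The first charge determines how careful the susceptible agents are. Recovery is not controlled, so the second charge is a fair bet. It changes neither behavior nor the regulator's expected cost, and the optimal contract of \cite[Prop.~4.1]{ACDL} sets it to zero.

Under that contract, provided transmission is never shut off, the total cost $N\J^N$ has fluctuations of order $\sqrt N$. Suppose instead that both charges equal the marginal social costs of the two transitions. Behavior is unchanged, and the number of infections still fluctuates, but the total cost now has bounded variance. Conversely, among contracts that keep both transitions active, only marginal cost pricing has this property.

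The same bet matters for training. Differentiating the simulation moves the times of the jumps and leaves their order fixed. The resulting gradient tests a single conservation law in place of the adjoint system. A suitable $z_{\rm rec}$ satisfies this law whatever the course of the epidemic.

\subsection{Related literature}

\subsubsection{Contract theory with many agents}
The reduction of a principal's problem to a McKean--Vlasov control problem is due to \cite{EMP} for diffusions and to \cite{CW} for finite state spaces. In this literature it is known that optimal contracts for risk-neutral agents can be built from the planner's value function or adjoint. Proposition~\ref{prop:opt} is a version of that fact. The closest result on the principal's risk is in \cite{EHMP}. In a mean field model of energy demand with common noise and risk-neutral agents, the optimal contract found there does not depend on the principal's risk aversion. Finite populations are compared with their limits in \cite{Djete,ABE}. We study the risk caused by the finite size of the population, and show that its absence characterizes extremal contracts.

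\subsubsection{Zero-variance principles}
A martingale built from the exact value function is a perfect control variate \cite{HG}. For diffusions with quadratic control cost, \cite{NR} uses a variance as the training loss and shows that the noise in its gradient vanishes at the solution. Our upper bounds use the same idea, with the value function replaced by the adjoint along one trajectory. The matching lower bounds and their consequences appear to be new.

\subsubsection{Derivatives of simulated jump processes}
The method of \cite{ACDL} adapts an algorithm for diffusions from \cite{CL}. The convergence results of \cite{DL} concern penalized and parameterized optimization problems for diffusions. For jump processes, it has long been known that pathwise derivatives can be biased \cite{HCZS,WA}. Likelihood ratio estimators avoid this bias, and their dependence on population size is analyzed in \cite{WR}. Recent work develops and compares surrogate gradients for Gillespie simulations \cite{MZB,VS,BKHG}. We identify the limit of the pathwise gradient in the Stackelberg problem and exhibit an infinite-dimensional family of its zeros.

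\subsection{Contributions and paper structure}

Throughout, agents are risk neutral and the model satisfies Hypothesis~\ref{hyp:model}, which covers both epidemic models of \cite{ACDL}. Section~\ref{sec:model} gives two-sided, nonasymptotic bounds on the standard deviation of the realized cost and on the risk premium. The lower bounds require positive fluxes.

Section~\ref{sec:num} treats the two training procedures of \cite[Sec.~3]{ACDL} and a corrected gradient. These results concern the procedures as printed. We make no claim about the code behind the published figures. Section~\ref{sec:epi} applies the results to the SIR and SEIRD models. The proofs are in the appendices.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

The states are $1,\dots,m$, and $\mathcal P\subset\mathbb R^m$ is the simplex. Agents move along a set $G$ of directed edges. Let $B$ be the incidence matrix, so that $(B^*\phi)_e=\phi_j-\phi_i$ for $e=(i,j)$. We fix a horizon $T$ and an initial law $p^0\in\mathcal P$.

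The regulator's recommendation $\lambda$ lies in a compact box $\Lambda$. When the state distribution is $p$, an agent in state $i$ chooses $a$ in a compact set $A_i\subset\mathbb R$. The agent pays $f_i(a,\lambda,p)$ per unit of time and jumps along $e=(i,j)$ at rate $q_e(a,\lambda,p)\ge0$. The regulator has running cost $c_0(p)+f_0(\lambda)$ and terminal cost $C_0(p)$. Interactions through actions are allowed only when they can be expressed through $(\lambda,p)$, as in \cite[App.~B]{ACDL}.

For charges $z\in\mathbb R^G$, write $w=(z,\lambda)$ and
\begin{equation}\label{eq:h}
h_i(w,p)=\min_{a\in A_i}\Big\{f_i(a,\lambda,p)+\sum_{e=(i,j)\in G}q_e(a,\lambda,p)z_e\Big\}.
\end{equation}

\begin{hypothesis}[Regularity of the model]\label{hyp:model}
The functions $q_e,f_i,c_0,f_0,C_0$ are smooth on the ambient Euclidean spaces. The minimizer $\hat a_i(w,p)$ in \eqref{eq:h} is unique and locally Lipschitz in $(w,p)$ on these spaces.
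\end{hypothesis}

This hypothesis is in force from now on. For $e=(i,j)$, the optimal rate is $\hat q_e=q_e(\hat a_i,\lambda,p)$ and the \emph{flux} is $r_e=p_i\hat q_e$. Put $r=(r_e)_{e\in G}$, $\bar r=\sum_e r_e$ and
\[
\cH(w,p)=c_0(p)+f_0(\lambda)+\sum_i p_ih_i(w,p).
\]
By the envelope theorem, $\cH$ has a locally Lipschitz gradient and $\partial_z\cH=r$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $\sd$ for its standard deviation.

\subsection{Contracts in a finite population}

A \emph{contract} consists of $y\in\mathbb R^m$ and a bounded Borel function $t\mapsto w_t=(z_t,\lambda_t)$. These are the controls used in \cite[Sec.~3]{ACDL}.

Consider $N$ agents with states $X^n_t$, independent initial states of law $p^0$, and empirical distribution $p^N_t$. Agent $n$ receives $-Y^n_T$ at time $T$, where
\[
Y^n_T=y_{X^n_0}-\int_0^Th_{X^n_t}(w_t,p^N_t)\,dt+\sum_{\text{jumps }(t,e)\text{ of }X^n}z_t(e).
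\]
By \eqref{eq:h}, the agent's expected total cost is at least $p^0\cdot y$, whatever the others do. The action $\hat a_{X^n_{t-}}(w_t,p^N_{t-})$ attains this bound. In the \emph{exact system} every agent uses this action. The participation constraint is $p^0\cdot y\le\kappa$.

Let $\nu^N_t(e)$ be the number of jumps along $e$ up to time $t$, divided by $N$. For a path $\pi=\pi_0+B\tilde\nu$, with $\tilde\nu$ c\`adl\`ag, of finite variation and null at $0$, define the action
\[
\cA(\pi_0,\tilde\nu)=\int_0^T\cH(w_t,\pi_t)\,dt-\int_0^Tz_t\cdot d\tilde\nu_t+C_0(\pi_T)-y\cdot\pi_0 .
\]
Summing the payments shows that the regulator's realized cost per capita is
\begin{equation}\label{eq:action}
\J^N:=\int_0^T\big(c_0(p^N_t)+f_0(\lambda_t)\big)dt+C_0(p^N_T)-\frac1N\sum_{n}Y^n_T=\cA(p^N_0,\nu^N).
\end{equation}
The mean field flow is given by $p=p^0+B\nu$, $\dot\nu_t=r(w_t,p_t)$ and $\nu_0=0$. The mean field cost is $J=\cA(p^0,\nu)$.

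Algorithm~1 of \cite{ACDL} freezes $w$ between successive jumps and does not update $Y$ after the last one. We call this the \emph{simulated system}. Let $t_0=0$ and let $t_1<\dots<t_L\le T$ be its jump times. Put $s_l=t_{l+1}-t_l$, and let $e_l$ be the edge used at $t_{l+1}$. Its realized cost is
\begin{equation}\label{eq:sim}
\begin{aligned}
\J^N={}&\sum_{l<L}\Big(\cH(w_{t_l},p^N_{t_l})\,s_l-\frac{z_{t_l}(e_l)}N\Big)+\big(c_0(p^N_T)+f_0(\lambda_{t_L})\big)(T-t_L)\\
&+C_0(p^N_T)-y\cdot p^N_0 .
\end{aligned}
\end{equation}

\begin{definition}
Let $K\ge1$. A contract is
\begin{itemize}
\item[(i)] \emph{$K$-bounded} if $|y|\le K$ and $|z_t|\le K$ for all $t$;
\item[(ii)] \emph{$K$-active} if $r_e(w_t,p_t)\ge1/K$ for all $e$ and $t$;
\item[(iii)] \emph{$K$-simulable} if $w$ is right-continuous with total variation at most $K$, and $\bar r(w_t,p_t)\ge1/K$ for all $t$.
\end{itemize}
\end{definition}

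In this section, $c,C>0$ denote constants that depend only on the model and on $K$.

\subsection{Analysis of the realized cost}

Given a contract, set
\[
\phi_t=\nabla C_0(p_T)+\int_t^T\partial_p\cH(w_s,p_s)\,ds,\qquad g_t=B^*\phi_t-z_t,\qquad g^0=\phi_0-y .
\]

\begin{definition}
The \emph{residual} $\cR\ge0$ of the contract is defined by
\[
\cR^2=\Var_{p^0}(g^0)+\int_0^T|g_t|^2dt .
\]
The contract is \emph{Pigouvian} if $\cR=0$.
\end{definition}

For a Pigouvian contract, $z=B^*\phi$ a.e., and
\begin{equation}\label{eq:pmp}
\begin{aligned}
\dot p&=Br(B^*\phi,\lambda,p),& p_0&=p^0,\\
\dot\phi&=-\partial_p\cH(B^*\phi,\lambda,p),\qquad& \phi_T&=\nabla C_0(p_T).
\end{aligned}
\end{equation}
For given $\lambda$, this is the Pontryagin system of the \emph{planner}, who dictates the actions $a_i(t)$ and minimizes
\begin{equation}\label{eq:planner}
\int_0^T\Big(c_0(p_t)+f_0(\lambda_t)+\sum_ip_t(i)f_i(a_i(t),\lambda_t,p_t)\Big)dt+C_0(p_T).
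\end{equation}
We call its solutions \emph{extremals}. Every extremal gives a Pigouvian contract by taking $z=B^*\phi$ and $y=\phi_0$ plus any constant.

\begin{proposition}\label{prop:opt}
Suppose that \eqref{eq:planner} has a minimizer over measurable $(a,\lambda)$, with value $W$. Then the least value of $J$ under the participation constraint is $W-\kappa$, and a Pigouvian contract attains it. The same holds when $\lambda$ is fixed.
\end{proposition}

The main result says that the regulator's risk is a measure of the residual.

\begin{theorem}[Zero-variance principle]\label{thm:var}
Consider a $K$-bounded contract in the exact system, or a $K$-bounded and $K$-simulable contract in the simulated system. For every $N$,
\begin{equation}\label{eq:upper}
\|\J^N-J\|_4\le\frac{C\cR}{\sqrt N}+\frac CN .
\end{equation}
If the contract is also $K$-active, then
\begin{equation}\label{eq:lower}
\sd(\J^N)\ge\frac{c\cR}{\sqrt N}-\frac CN .
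\end{equation}
For such a contract, the variance of the total cost $N\J^N$ is therefore bounded if the contract is Pigouvian, and of order $N$ otherwise.
\end{theorem}

The best responses need not be differentiable, so the theorem allows actions to hit their bounds.

\begin{remark}
Some activity is needed for \eqref{eq:lower}. A prohibitive fine that stops all infections is never collected, so its size is invisible in the variance. If the fluxes are at least $1/K$ only on $[s,T]$, the proof gives \eqref{eq:lower} with $\|g\|_{L^2(s,T)}$ in place of $\cR$. This covers compartments that start empty.
\end{remark}

Now give the regulator a constant absolute risk aversion $\chi>0$ toward the total cost. The certainty equivalent per capita is
\[
J^N_\chi=\frac1{\chi N}\log\E\exp(\chi N\J^N).
\]
It depends on large deviations of the epidemic, and the same residual governs it.

\begin{theorem}[Risk premium]\label{thm:premium}
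There is $\chi_0>0$, depending only on the model and $K$, with the following property. In the exact system, for $0<\chi\le\chi_0$ and every $K$-bounded, $K$-active contract,
\[
c\chi\cR^2-\frac C{\sqrt N}\;\le\;J^N_\chi-J\;\le\;C\chi\cR^2+\frac C{\chi N}.
\]
The upper bound does not require activity.
\end{theorem}

Thus the contract of Proposition~\ref{prop:opt} gives a mildly risk-averse regulator the risk-neutral value up to $O(1/N)$. Any active contract that is not Pigouvian loses a fixed amount per capita, even if it is optimal in the mean field problem.

A regulator could also shed risk through a poll tax equal to $\J^N-J$. That would leave the present class of contracts and perturb the incentives. Within the class, the risk disappears precisely when the prices are the planner's.

\section{Consequences for the numerical approach}\label{sec:num}

This section concerns the simulated system.

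\subsection{The loss for a fixed policy}

Fix $\lambda$, and take the terminal payment to be zero as in \cite[Sec.~4.1]{ACDL}. To compute the Nash equilibrium, \cite[Rem.~3.1]{ACDL} proposes to minimize a Monte Carlo estimate of
\[
\mathbb L^N(y,z)=\E\Big[\Big(\frac1N\sum_nY^n_T\Big)^2\Big].
\]
This equals $\E[(\J^N)^2]$ for a regulator with $c_0=f_0=C_0=0$. The corresponding planner minimizes the agents' average cost.

\begin{theorem}\label{thm:loss}
Let $c_0=f_0=C_0=0$. Let $\mathcal K$ be the set of $K$-bounded, $K$-active, $K$-simulable contracts with the given $\lambda$. Assume that $\mathcal K$ contains a Pigouvian contract, with the constant in $y$ chosen so that $J=0$. Then $\inf_{\mathcal K}\mathbb L^N\le C/N^2$.

Moreover, let $(y^N,z^N)\in\mathcal K$ satisfy $\mathbb L^N(y^N,z^N)=o(1/N)$. Then every subsequence has a further subsequence along which the mean field flows converge uniformly to $p$ and $z^N\to B^*\phi$ in $L^2(0,T)$, for some extremal $(p,\phi)$.
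\end{theorem}

In economic terms, asking only for a balanced budget forces the agents to internalize their externalities. Proposition~\ref{prop:nash} shows that in the SIR model the limit is never a Nash flow.

The theorem does not apply to the usual loss $\E[\frac1N\sum_n(Y^n_T)^2]$, which has the square inside the sum. The agreement with the Nash equations reported in \cite{ACDL} suggests that the experiments may have used that form.

\subsection{The gradient of one sample}

Let $w=w^\theta$ depend on a parameter. We keep $y$ fixed, since it enters \eqref{eq:sim} only through $-y\cdot p^N_0$. A prime denotes the derivative in a given direction of $\theta$, at a given value of $\theta$. Quantities such as $\cH_t$ are evaluated at $(w_t,p_t)$.

\begin{hypothesis}[Regularity of the contract]\label{hyp:smooth}
The map $(\theta,t)\mapsto w^\theta_t$ is $C^2$, and $\bar r_t>0$ on $[0,T]$. Near the curve $t\mapsto(w_t,p_t)$, the functions $\hat a_i$ are $C^2$ and the rates $\hat q_e$ are positive.
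\end{hypothesis}

The true derivative of the cost is then
\begin{equation}\label{eq:true}
J'=\int_0^T\partial_\lambda\cH_t\cdot\lambda'_t\,dt+\int_0^Tg_t\cdot d\nu'_t .
\end{equation}
Algorithm~2 of \cite{ACDL} differentiates the sample \eqref{eq:sim}. At each step, the simulator draws fresh standard exponential variables, divides them by the rates, and performs the jump with the smallest quotient. We differentiate with these draws and the initial states held fixed, as automatic differentiation does.

\begin{theorem}[Limit of the pathwise gradient]\label{thm:grad}
Assume Hypothesis~\ref{hyp:smooth}. Put $\mathsf h=c_0(p_T)+f_0(\lambda_T)$, and let $\tau$ solve
\begin{equation}\label{eq:tau}
\bar r_t\,\dot\tau_t=-\partial_w\bar r_t\cdot(w'_t+\tau_t\dot w_t),\qquad\tau_0=0 .
\end{equation}
Then $(\J^N)'$ exists with probability tending to one, and it converges in probability to
\begin{equation}\label{eq:G}
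\mathcal G=\int_0^T\Big(\partial_\lambda\cH_t\cdot(\lambda'_t+\tau_t\dot\lambda_t)+(\cH_t-\mathsf h)\,\dot\tau_t\Big)dt .
\end{equation}
If $Y$ is also updated after the last jump, the same holds with $\mathsf h=\cH_T$. If the jump times are treated as data, it holds with $\tau\equiv0$.
\end{theorem}

The terminal cost $C_0$, which prices deaths in the SEIRD model, does not appear in \eqref{eq:G}. In all three variants, $\mathcal G$ vanishes for every parameterization and direction as soon as
\begin{equation}\label{eq:rest}
\partial_\lambda\cH_t=0\quad\text{and}\quad\cH_t=c_0(p_T)+f_0(\lambda_T)\qquad\text{for all }t .
\end{equation}
We call such a contract a \emph{rest point}. This reflects a classical fact of the calculus of variations: varying only the time parameter of a path yields conservation of energy, which is weaker than the equations of motion.

\subsection{A corrected gradient}

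The order of the jumps can be taken into account by a likelihood ratio term. Let $\hat t$ be the last jump time strictly before $t$, or $0$ if there is none, and put
\begin{equation}\label{eq:M}
M_t=\nu^N_t-\int_0^tr(w_{\hat s},p^N_s)\,ds .
\end{equation}
Let $\sigma_e(t,p)$ be a bounded measurable function that equals $\partial_w\log\hat q_e(w_t,p)\cdot w'_t$ when $p$ is within a fixed small distance of $p_t$. Let $\tilde\J^N$ be the cost of an independent second population, and define
\[
\Sigma=\sum_e\int_0^T\sigma_e(\hat t,p^N_{t-})\,dM_t(e),\qquad
\hat{\mathcal G}=\int_0^T\partial_\lambda\cH(w_{\hat t},p^N_t)\cdot\lambda'_{\hat t}\,dt+N(\J^N-\tilde\J^N)\Sigma .
\]

\begin{proposition}\label{prop:repair}
Under Hypothesis~\ref{hyp:smooth} there is $C$, independent of $N$, such that
\[
|\E\hat{\mathcal G}-J'|\le CN^{-1/2},\qquad\|\hat{\mathcal G}-J'\|_2\le C(\cR+N^{-1/2}).
\]
\end{proposition}

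The estimator has a standard form. The gain comes from Theorem~\ref{thm:var}: at a Pigouvian contract the payments act as a control variate, and two simulations give the true derivative to within $O(N^{-1/2})$.

\section{Application to the epidemic models}\label{sec:epi}

In both models of \cite{ACDL}, agents who are not susceptible follow their recommendation at no cost. We therefore give them a single action and keep only $\lambda=(\lambda^S,\lambda^I)\in[0,1]^2$. The other recommendations stay at their advised levels.

A susceptible agent chooses $a\in[0,1]$, pays $\frac{c_\lambda}2(\lambda^S-a)^2$ and is infected at rate $\beta a\lambda^Ip(I)$. Hence $\hat a_S$ is the projection onto $[0,1]$ of
\begin{equation}\label{eq:ahat}
\lambda^S-\beta\lambda^Ip(I)\,z_{\rm inf}/c_\lambda .
\end{equation}
Infection leads to $I$ in the SIR model and to $E$ in the SEIRD model. All other rates are constant, including the recovery rate $\gamma$ and the rate $\eta\ge0$ of loss of immunity. Edges of rate zero are deleted. The remaining running costs are $c_I$ in $I$, $c_D$ in $D$, and zero in $E$ and $R$.

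We assume that $\beta,\gamma,c_\lambda,c_I,p^0(S),p^0(I)$ are positive. Then Hypothesis~\ref{hyp:model} holds, and $S_t=p_t(S)$ and $I_t=p_t(I)$ are bounded away from zero.

\subsection{The SIR model with a fixed policy}

With zero terminal payment, a Nash flow $p$ and its value function $u$ solve
\[
\dot p=Br(B^*u,\lambda,p),\qquad\dot u_i=-h_i(B^*u,\lambda,p),\qquad p_0=p^0,\quad u_T=0 .
\]

\begin{proposition}\label{prop:nash}
In the SIR model, let $c_0=f_0=C_0=0$. Let $\lambda^S,\lambda^I$ be right-continuous, of bounded variation and bounded away from zero.
\begin{itemize}
\item[(i)] The flow of an extremal is never a Nash flow.
\item[(ii)] If $\eta=0$ and $c_\lambda$ is large enough, the assumption of Theorem~\ref{thm:loss} holds for large $K$, and the limit in that theorem is the social optimum.
\end{itemize}
\end{proposition}

\subsection{The SIR Stackelberg game}

\begin{proposition}\label{prop:refund}
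In the SIR model with $c_0(p)=c_{\rm Inf}\,p(I)^2$, $c_{\rm Inf}\ge0$ and $C_0=0$, every Pigouvian contract has $z_{\rm rec}(t)<0$ for almost every $t$ close to $T$.
\end{proposition}

The optimal contract of \cite[Prop.~4.1]{ACDL} has $z_{\rm rec}=0$, so it is not Pigouvian. Whenever it is bounded and active, its total cost has variance of order $N$. For small $\chi$ its total risk premium is also of order $N$. The contract of Proposition~\ref{prop:opt} has the same mean field cost and makes both quantities bounded.

\subsection{Rest points in the SIR and SEIRD models}

As in \cite{ACDL}, let
\[
f_0(\lambda)=\tfrac12\bar\beta_S(\lambda^S-\bar\lambda_S)^2+\tfrac12\bar\beta_I(\lambda^I-\bar\lambda_I)^2,\qquad\bar\lambda_S,\bar\lambda_I\in(0,1].
\]
The smooth costs $c_0$ and $C_0$ are arbitrary.

\begin{theorem}\label{thm:rest}
Consider either model, and assume $0<\bar\beta_S\bar\lambda_S^2\le\bar\beta_I\bar\lambda_I^2$. For every smooth $\varrho:[0,T]\to(0,1)$ there is a smooth rest point under which the mean field infection rate is $\varrho_t\,\beta\bar\lambda_S\bar\lambda_II_t$. For every $C^2$ parameterization through this contract, the sample gradient at the contract tends to zero in probability.
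\end{theorem}

For the parameters in \cite[Tables 2 and 3]{ACDL}, the assumption reads $0.2\le0.49$. The rest points then include near-total suppression, almost no reduction, and any number of smoothly imposed and lifted lockdowns. This remains true however much the regulator dislikes infections or deaths.

\section{Conclusions}

The regulator's realized cost is a Hamiltonian action. The noise of a finite population perturbs the path along every active transition, so the variance tests the whole adjoint equation. Differentiating the simulator perturbs only the clock, so the gradient tests conservation of energy instead.

We have not determined which rest points attract the training dynamics, and we have not proved convergence of a descent based on the corrected gradient. A small variance certifies the adjoint equation for the given recommendation. In a nonconvex model it does not certify global optimality, and we do not know which extremal the loss prefers when there are several. Risk-averse agents would need a different argument, because \eqref{eq:action} uses the linearity of their utility.

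\appendix

\section{Proofs for Section~\ref{sec:model}}

For a $K$-bounded contract, $|g^0|$, $|g_t|$ and $\cR$ are at most $C$.

\begin{lemma}\label{lem:exp}
For a $K$-bounded contract and a path $\pi=\pi_0+B\tilde\nu$ with $\sup_t|\pi_t|\le2$,
\[
\Big|\cA(\pi_0,\tilde\nu)-J-g^0\cdot(\pi_0-p^0)-\int_0^Tg\cdot d(\tilde\nu-\nu)\Big|\le C\sup_t|\pi_t-p_t|^2 .
\]
\end{lemma}

\begin{proof}
Put $x=\pi-p$. The gradients of $\cH$ and $C_0$ are locally Lipschitz. Hence, up to the stated error, $\cA(\pi_0,\tilde\nu)-J$ equals
\[
-\int_0^T\dot\phi\cdot x\,dt+\phi_T\cdot x_T-\int_0^Tz\cdot d(\tilde\nu-\nu)-y\cdot x_0 .
\]
By integration by parts, the first two terms sum to $\phi_0\cdot x_0+\int_0^TB^*\phi\cdot d(\tilde\nu-\nu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
For any contract, $J+p^0\cdot y$ is the cost \eqref{eq:planner} of the induced actions. Thus $J\ge W-\kappa$ under the participation constraint.

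Let $(a,\lambda)$ be a minimizer, with flow $p$, and let $H_i$ be the expression in braces in \eqref{eq:h}. Solve
\[
-\dot\psi=\partial_p\Big(c_0+\sum_ip_iH_i(a_i,B^*\psi,\lambda,p)\Big),\qquad\psi_T=\nabla C_0(p_T),
\]
where, after differentiating, $a_i(t)$ is replaced by $\hat a_i(B^*\psi_t,\lambda_t,p_t)$ whenever $p_t(i)=0$. The right-hand side is globally Lipschitz in $\psi$. The replacement changes neither the flow nor the cost, so the modified control is optimal and $\psi$ is its adjoint.

Pontryagin's principle with free endpoint \cite{Cesari} says that an optimal control minimizes the Hamiltonian at almost every time. Hence $a_i=\hat a_i(B^*\psi,\lambda,p)$ also when $p_t(i)>0$. The contract with $z=B^*\psi$ therefore has flow $p$, and $\phi=\psi$ by the envelope theorem. Take $y$ equal to $\psi_0$ plus the constant that gives $p^0\cdot y=\kappa$.
\end{proof}

We treat the two systems together by setting $\hat t=t$ in the exact one. The process $M$ in \eqref{eq:M} is a martingale with jumps of size $1/N$. Its components are orthogonal, and $d\langle M(e)\rangle_t=N^{-1}r_e(w_{\hat t},p^N_t)\,dt$. Put
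\[
\Delta_t=p^N_t-p_t,\qquad\Delta^*=\sup_t|\Delta_t|,\qquad
\cE=\int_0^T\big(|w_t-w_{\hat t}|+t-\hat t\big)dt+T-\hat T .
\]

\begin{lemma}\label{lem:mom}
Under the assumptions for \eqref{eq:upper}, $\|\Delta^*\|_k\le C_kN^{-1/2}$ and $\|\cE\|_k\le C_kN^{-1}$ for every $k$. In the exact system, $\E\exp(c_1N(\Delta^*)^2)\le C$ for some $c_1>0$ depending only on the model and $K$.
\end{lemma}

\begin{proof}
The fluxes are bounded, and $e^x-1-x\le x^2$ for $|x|\le1$. So for deterministic $u$ with $|u_t|\le1$,
\begin{equation}\label{eq:super}
\exp\Big(N\int_0^tu\cdot dM-CN\int_0^t|u|^2ds\Big)\quad\text{is a supermartingale.}
\end{equation}
Let $\Gamma=|\Delta_0|+\sup_t|BM_t|$. It is bounded by a constant, since $BM_t=p^N_t-p^N_0-\int_0^tBr\,ds$. Apply the maximal inequality to \eqref{eq:super}, with $u$ equal to $\pm cx$ times a row of $B$, and apply Hoeffding's inequality to $\Delta_0$. This gives $\mathbb P(\Gamma>x)\le Ce^{-cNx^2}$. By Gronwall's lemma,
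\begin{equation}\label{eq:gron}
\sup_{s\le t}|\Delta_s|\le C\Big(\Gamma+\int_0^t|w_s-w_{\hat s}|\,ds\Big).
\end{equation}
This settles the exact system.

In the simulated system, choose $\varepsilon_0$ so that $|\Delta_t|\le\varepsilon_0$ implies $\bar r(w_t,p^N_t)\ge1/(2K)$. Let $\varsigma$ be the first of $t_0,\dots,t_L$ at which $|\Delta|>\varepsilon_0$, with $\varsigma=\infty$ if there is none. Before $\varsigma$, jumps occur at rate at least $N/(2K)$.

For fixed $s$, let $\ell_s$ be the length of $\{t\le\varsigma\wedge T:\hat t<s\le t\}$. Then $\mathbb P(\ell_s>x)\le e^{-Nx/(2K)}$, and $(T-\hat T)\mathbf 1_{\varsigma=\infty}$ has the same tail bound. By Fubini's theorem,
\[
\int_0^{\varsigma\wedge T}\big(|w_t-w_{\hat t}|+t-\hat t\big)dt\le\int_{(0,T]}\ell_s\,\big(|dw|(ds)+ds\big).
\]
By Minkowski's inequality, the $L^k$ norm of this quantity is at most $C_k/N$. Now \eqref{eq:gron} at time $\varsigma\wedge T$ gives $\mathbb P(\varsigma<\infty)=O(N^{-k})$ for every $k$. Since $\cE$ is bounded, its estimate follows, and then \eqref{eq:gron} gives the estimate for $\Delta^*$.
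\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
\emph{Linearization.} Put
\[
\Xi_t=g^0\cdot\Delta_0+\int_0^tg\cdot d(\nu^N-\nu).
\]
In the simulated system, \eqref{eq:sim} differs from $\cA(p^N_0,\nu^N)$ by at most $C\cE+K/N$, because $\sum_l|z_{t_{l+1}}-z_{t_l}|\le K$. In both systems, Lemmas~\ref{lem:exp} and \ref{lem:mom} therefore give
\begin{equation}\label{eq:lin}
\|\J^N-J-\Xi_T\|_4\le C/N .
\end{equation}

\emph{Upper bound.} For $s<t$, write $|g|_{s,t}=\|g\|_{L^2(s,t)}$. We have
\begin{equation}\label{eq:inc}
\Xi_t-\Xi_s=\int_s^tg\cdot dM+\int_s^tg\cdot\big(r(w,p^N)-r(w,p)\big)du+O(\cE).
\end{equation}
The martingale term has predictable quadratic variation at most $C|g|_{s,t}^2/N$ and jumps at most $C/N$. The second term is at most $C|g|_{s,t}\Delta^*$. The Burkholder--Rosenthal inequality and Lemma~\ref{lem:mom} yield
\begin{equation}\label{eq:incbound}
\|\Xi_t-\Xi_s\|_4\le C|g|_{s,t}N^{-1/2}+C/N .
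\end{equation}
The variable $\Xi_0$ is an average of bounded, centered, independent variables. So $N\Var\Xi_0=\Var_{p^0}(g^0)$ and $\|\Xi_0\|_4\le C\sd\Xi_0+C/N$. This proves \eqref{eq:upper}.

\emph{Lower bound.} The two integrals in \eqref{eq:inc} have the same order and could cancel. We rule this out on short intervals, working backward from $T$. Since $\cR\le C$, we may assume that $N$ is large.

Let $0<t-s\le\varepsilon$, and let $\tilde p$ solve the mean field equation on $[s,t]$ with $\tilde p_s=p^N_s$. By the inequalities of Gronwall and Doob,
\[
\Big\|\sup_{[s,t]}|p^N-\tilde p|\Big\|_2\le C\sqrt{\varepsilon/N}+C/N .
\]
Let $\mathcal F_s$ be the history up to time $s$. Up to an $\mathcal F_s$-measurable term, $\Xi_t$ equals
\[
\int_s^tg\cdot dM+\int_s^tg\cdot\big(r(w,p^N)-r(w,\tilde p)\big)du+O(\cE).
\]
The last two terms have $L^2$ norm at most $C\varepsilon|g|_{s,t}N^{-1/2}+C/N$. The first term has conditional mean zero. Its second moment is at least $|g|_{s,t}^2/(2KN)$, because for almost every $u$
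\[
\E\, r_e(w_{\hat u},p^N_u)=\E\, r_e(w_{\hat u},p^N_{\hat u})\ge\frac1K-C\,\E\Delta^*\ge\frac1{2K}.
\]
The map $X\mapsto X-\E[X|\mathcal F_s]$ is an orthogonal projection that annihilates constants. Therefore
\[
\sd\Xi_t\ge\big\|\Xi_t-\E[\Xi_t|\mathcal F_s]\big\|_2\ge\big((2K)^{-1/2}-C\varepsilon\big)|g|_{s,t}N^{-1/2}-C/N .
\]
Fix $\varepsilon$ small, depending only on the model and $K$, and put $v_t=\sqrt N\sd\Xi_t+N^{-1/2}$. We have shown that $|g|_{s,t}\le Cv_t$. By \eqref{eq:incbound}, it follows that $v_s\le Cv_t$.

After $\lceil T/\varepsilon\rceil$ steps we obtain $|g|_{0,T}+v_0\le Cv_T$. Since $v_0^2\ge\Var_{p^0}(g^0)$, this gives $\cR\le Cv_T$. Together with \eqref{eq:lin}, it proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:premium}]
\emph{Upper bound.} By Lemma~\ref{lem:exp} and \eqref{eq:inc}, $\J^N-J\le U_1+U_2$, where
\[
U_1=g^0\cdot\Delta_0+\int_0^Tg\cdot dM,\qquad U_2=C\cR\Delta^*+C(\Delta^*)^2 .
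\]
Let $\chi$ be small. Use \eqref{eq:super} conditionally on the initial states, and then use $e^x\le1+x+x^2$ for each initial state. This gives $\log\E e^{2\chi NU_1}\le C\chi^2N\cR^2$.

Also, $2\chi U_2\le c_1(\Delta^*)^2+C\chi^2\cR^2$ for small $\chi$. By Lemma~\ref{lem:mom}, $\log\E e^{2\chi NU_2}\le C\chi^2N\cR^2+C$. The Cauchy--Schwarz inequality gives the upper bound.

\emph{Lower bound.} We tilt the population toward a path of larger action. For small $\varepsilon>0$, set
\[
\pi_0(i)=p^0_i\big(1+\varepsilon(g^0_i-p^0\cdot g^0)\big),\qquad
\tilde\nu_t=\nu_t+\varepsilon\int_0^tg\,ds,\qquad\pi=\pi_0+B\tilde\nu .
\]
Then $\pi_0\in\mathcal P$ and $\sup_t|\pi_t-p_t|\le C\varepsilon\cR$. Lemma~\ref{lem:exp} gives
\[
\cA(\pi_0,\tilde\nu)\ge J+\varepsilon\cR^2-C\varepsilon^2\cR^2 .
\]
By activity, the ratios $\mu_e(t)=\dot{\tilde\nu}_t(e)/r_e(w_t,\pi_t)$ are well defined and satisfy
\[
|\mu_e(t)-1|\le C\varepsilon(|g_t|+\cR)\le\tfrac12 .
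\]

Let $\mathbb Q$ be the law under which the initial states are independent with law $\pi_0$ and every rate along $e$ is multiplied by $\mu_e(t)$. The mean field flow of this system is $\pi$. Gronwall's lemma gives $\E^{\mathbb Q}\sup_t|p^N_t-\pi_t|\le CN^{-1/2}$. After replacing $d\nu^N$ by its $\mathbb Q$-compensator in \eqref{eq:action}, we get
\[
\E^{\mathbb Q}\J^N\ge\cA(\pi_0,\tilde\nu)-CN^{-1/2}.
\]
The relative entropy is
\[
\mathrm{Ent}(\mathbb Q|\mathbb P)=N\,\mathrm{Ent}(\pi_0|p^0)+N\,\E^{\mathbb Q}\!\int_0^T\sum_er_e(w,p^N)(\mu_e\log\mu_e-\mu_e+1)\,dt\le CN\varepsilon^2\cR^2 .
\]
The inequality $\log\E e^X\ge\E^{\mathbb Q}X-\mathrm{Ent}(\mathbb Q|\mathbb P)$ now yields
\[
J^N_\chi-J\ge\varepsilon\cR^2-C\varepsilon^2(1+1/\chi)\cR^2-CN^{-1/2}.
\]
Take $\chi_0\le1$ and $\varepsilon=c\chi$ with $c$ small.
\end{proof}

\section{Proofs for Section~\ref{sec:num}}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
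For the Pigouvian contract with $J=0$, \eqref{eq:upper} gives $\mathbb L^N\le C/N^2$.

Since $\mathbb L^N\ge\Var\J^N$, the bound \eqref{eq:lower} shows that the residual of $(y^N,z^N)$ tends to zero. The flows and the functions $\phi$ associated with these contracts are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to some $(p,\phi)$. As the residuals vanish, $z^N\to B^*\phi$ in $L^2(0,T)$. The functions $r$ and $\partial_p\cH$ are locally Lipschitz, so the integral equations for the flow and for $\phi$ pass to the limit. This gives \eqref{eq:pmp}.
\end{proof}

Under Hypothesis~\ref{hyp:smooth}, the contract is $K$-bounded and $K$-simulable for some $K$. Constants may now depend on the parameterization.

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Almost surely there are finitely many steps, no ties, and no jump at $T$. By continuity of the rates, $L$ and the sequence of states are then locally constant in $\theta$.

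Work on the event that $\Delta^*$ is small enough for every $(w_{t_l},p^N_{t_l})$ to lie in a fixed compact part of the neighborhood in Hypothesis~\ref{hyp:smooth}. Its probability tends to one. Each $s_l$ is a fixed draw divided by $\hat q_{e_l}(w^\theta_{t_l},p^N_{t_l})$. Hence $t'_0=0$ and
\begin{equation}\label{eq:rec}
t'_{l+1}-t'_l=s'_l=-s_l\,\partial_w\log\hat q_{e_l}(w_{t_l},p^N_{t_l})\cdot(w'_{t_l}+t'_l\dot w_{t_l}).
\end{equation}
All limits below are in probability.

\emph{Averaging.} We claim that for Lipschitz functions $F_e$ on $[0,T]$,
\begin{equation}\label{eq:avg}
\max_{l\le L}\Big|\sum_{j<l}s_jF_{e_j}(t_j)-\int_0^{t_l}\sum_e\frac{r_e}{\bar r}(w_t,p_t)F_e(t)\,dt\Big|\longrightarrow0 .
\end{equation}
The index of the smallest of independent exponential variables is independent of its value. So, given the past and $s_j$, the edge $e_j$ has law $(r_e/\bar r)(w_{t_j},p^N_{t_j})$. Subtracting the conditional means from the terms $s_jF_{e_j}(t_j)\mathbf 1_{t_{j+1}\le T}$ leaves martingale increments. Their total second moment is at most
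\[
C\,\E\sum_{j<L}s_j^2\le2C\,\E\cE=O(1/N).
\]
The conditional means form a Riemann sum within $C(\Delta^*+\cE)$ of the integral. Doob's inequality proves \eqref{eq:avg}.

\emph{The clock.} Take $F_e(t)=\partial_w\log\hat q_e(w_t,p_t)\cdot(w'_t+\tau_t\dot w_t)$. Since $r_e\,\partial_w\log\hat q_e=\partial_wr_e$, equation \eqref{eq:tau} says that $\sum_e(r_e/\bar r)F_e=-\dot\tau$. With $d_l=t'_l-\tau_{t_l}$, equation \eqref{eq:rec} becomes
\begin{equation}\label{eq:sl}
s'_l=-s_l\big(F_{e_l}(t_l)+O(\Delta^*+|d_l|)\big).
\end{equation}
Summing and using \eqref{eq:avg}, we get $|d_l|\le o(1)+C\sum_{j<l}s_j|d_j|$, uniformly in $l$. The discrete Gronwall lemma gives $\max_l|d_l|\to0$.

\emph{The cost.} Differentiating \eqref{eq:sim} gives
\[
\begin{aligned}
(\J^N)'={}&\sum_{l<L}\partial_w\cH(w_{t_l},p^N_{t_l})\cdot(w'_{t_l}+t'_l\dot w_{t_l})\,s_l-\frac1N\sum_{l<L}(z'_{t_l}+t'_l\dot z_{t_l})(e_l)\\
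&+\sum_{l<L}\cH(w_{t_l},p^N_{t_l})\,s'_l-\big(c_0(p^N_T)+f_0(\lambda_{t_L})\big)t'_L+o(1).
\end{aligned}
\]
The first sum tends to $\int_0^T\partial_w\cH\cdot(w'+\tau\dot w)\,dt$. By \eqref{eq:M} and Lemma~\ref{lem:mom}, $\nu^N\to\nu$ uniformly. Hence the second term tends to $-\int_0^Tr\cdot(z'+\tau\dot z)\,dt$. This cancels the $z$ part of the first limit, because $\partial_z\cH=r$.

By \eqref{eq:sl}, and by \eqref{eq:avg} applied to $\cH_tF_e(t)$, the third term tends to $\int_0^T\cH_t\dot\tau_t\,dt$. The fourth tends to $-\mathsf h\tau_T=-\mathsf h\int_0^T\dot\tau\,dt$. This proves \eqref{eq:G}.

Completing the last step replaces $c_0+f_0$ by $\cH$ in the fourth term. Treating the times as data sets every $t'_l$ and $s'_l$ to zero.
\end{proof}

\begin{proof}[Proof of \eqref{eq:true} and Proposition~\ref{prop:repair}]
The derivative $\nu'$ solves
\begin{equation}\label{eq:nuprime}
\dot\nu'=\partial_wr\,w'+\partial_pr\,B\nu',\qquad\nu'_0=0 .
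\end{equation}
With the path held fixed, the derivative of $\cA$ is $\int_0^T\partial_\lambda\cH\cdot\lambda'\,dt$, because $\partial_z\cH=\dot\nu$. By Lemma~\ref{lem:exp}, the change of path contributes $\int_0^Tg\cdot d\nu'$. This proves \eqref{eq:true}.

By Lemma~\ref{lem:mom}, the first term of $\hat{\mathcal G}$ is within $CN^{-1/2}$ in $L^2$ of the first term of \eqref{eq:true}. The second term of \eqref{eq:true} is at most $C\cR$ in absolute value. Since $\|\Sigma\|_4\le CN^{-1/2}$, the bound \eqref{eq:upper} gives
\[
\|N(\J^N-\tilde\J^N)\Sigma\|_2\le C(\cR+N^{-1/2}).
\]
This proves the second inequality of the proposition.

For the mean, note that $\Sigma$ is centered given the initial states and is independent of $\tilde\J^N$. By \eqref{eq:lin},
\[
\E\big[N(\J^N-\tilde\J^N)\Sigma\big]=N\,\E\Big[\Sigma\int_0^Tg\cdot d(\nu^N-\nu)\Big]+O(N^{-1/2}).
\]
For bounded deterministic $u$, Taylor's formula gives
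\[
\int_0^Tu\cdot d(\nu^N-\nu)=\int_0^Tu\cdot dM+\int_0^Tu\cdot\partial_pr\,\Delta_t\,dt+O\big((\Delta^*)^2+\cE\big).
\]
Put $x_t=N\,\E[\Sigma(\nu^N_t-\nu_t)]$, so that $N\,\E[\Sigma\Delta_t]=Bx_t$. Multiply the last display by $N\Sigma$ and take expectations. The covariation of the two martingales gives
\[
N\,\E\Big[\Sigma\int_0^Tu\cdot d(\nu^N-\nu)\Big]=\int_0^Tu\cdot(\partial_wr\,w'+\partial_pr\,Bx)\,dt+O(N^{-1/2}).
\]
Take for $u$ a coordinate vector times $\mathbf 1_{[0,t]}$ and compare with \eqref{eq:nuprime}. Gronwall's lemma gives $x=\nu'+O(N^{-1/2})$. Taking $u=g$ then completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:epi}}

In the SIR model, the adjoint equation in \eqref{eq:pmp} reads
\begin{equation}\label{eq:siradj}
-\dot\phi_i=\partial_ic_0(p)+h_i(B^*\phi,\lambda,p)+\mathbf 1_{i=I}\,\beta\lambda^I\hat a_SS\,(\phi_I-\phi_S).
\end{equation}
Here $h_I=c_I+\gamma(\phi_R-\phi_I)$ and $h_R=\eta(\phi_S-\phi_R)$. The function $h_S$ depends on $\phi$ only through $\phi_I-\phi_S$, and $|h_S|\le\beta|\phi_I-\phi_S|$.

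\begin{proof}[Proof of Proposition~\ref{prop:nash}]
(i) Suppose that an extremal $(p,\phi)$ and a Nash solution $(p,u)$ share a flow. Then they have the same infection flux $\dot I+\gamma I$, and hence the same contact factor a.e.

Both $\phi_I-\phi_S$ and $u_I-u_S$ equal $c_I(T-t)+O((T-t)^2)$. So \eqref{eq:ahat} lies in $(0,1)$ for both on some interval $(T-\varepsilon,T)$. Equality of the contact factors forces $\phi_I-\phi_S=u_I-u_S$ there.

The equations for $S$ now give $\phi_S=u_S$ on this interval. Hence $\phi_I=u_I$, and the equations for $R$ give $\phi_R=u_R$. Subtracting the equations for $I$ leaves $\beta\lambda^I\hat a_SS(\phi_I-\phi_S)=0$. This is impossible, since every factor is positive.

(ii) For fixed $\lambda$, the planner's dynamics are affine in $a$, the cost is convex in $a$, and the action set is a compact interval. A minimizer therefore exists, by weak compactness and lower semicontinuity. By the proof of Proposition~\ref{prop:opt}, it is an extremal.

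Equation \eqref{eq:siradj} gives $|\dot\phi|\le C(1+|\phi|)$, with $C$ independent of $c_\lambda$. Every extremal thus has $|\phi|\le C$ and $|\hat a_S-\lambda^S|\le C/c_\lambda$. For large $c_\lambda$ its fluxes are bounded away from zero, so its contract belongs to $\mathcal K$ for large $K$.

On the bounded set just found, $\hat a_S$ has Lipschitz constant $C/c_\lambda$ in $(p,\phi)$, and $h_S$ has Lipschitz constant $C$. For two extremals and $c_\lambda\ge1$, Gronwall's lemma gives
\[
\sup|p-\tilde p|\le\frac C{c_\lambda}\sup|\phi-\tilde\phi|,\qquad\sup|\phi-\tilde\phi|\le C\sup|p-\tilde p| .
\]
For large $c_\lambda$ the extremal is therefore unique, and it is the social optimum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refund}]
Since $\phi_t=O(T-t)$, equation \eqref{eq:siradj} gives $\phi_I-\phi_R\ge c_I(T-t)-C(T-t)^2$. A Pigouvian contract has $z_{\rm rec}=\phi_R-\phi_I$ a.e.
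\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rest}]
The prescribed infection rate determines a smooth flow $p$ with $S_t,I_t>0$. Put
\[
k_t=\frac{c_\lambda S_t\bar\beta_S}{c_\lambda S_t+\bar\beta_S},\qquad\omega_t=\frac{k_t\bar\lambda_S^2}{\bar\beta_I\bar\lambda_I^2}\in(0,1).
\]
For $x\in(0,1)$, let $v=v(t,x)\in(\frac12,1)$ solve $v(1-v)=\omega_tx(1-x)$. Then
\[
(2v-1)^2=1-4\omega_tx(1-x)>(2x-1)^2,\qquad\partial_xv=\omega_t\,\frac{2x-1}{2v-1}.
\]
Thus $|\partial_xv|<1$, and $\partial_xv\ge0$ for $x\ge\frac12$. It follows that $\partial_x(xv)=v+x\partial_xv>0$. Moreover, $xv$ tends to $0$ and $1$ at the two ends of the interval. By the implicit function theorem, there is a smooth $x_t\in(0,1)$ with $x_tv_t=\varrho_t$, where $v_t=v(t,x_t)$. Define
\[
a=x\bar\lambda_S,\qquad\lambda^I=v\bar\lambda_I,\qquad
\lambda^S=\frac{c_\lambda Sa+\bar\beta_S\bar\lambda_S}{c_\lambda S+\bar\beta_S},\qquad
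z_{\rm inf}=\frac{c_\lambda(\lambda^S-a)}{\beta\lambda^II}.
\]
The functions $a,\lambda^S,\lambda^I$ take values in $(0,1)$, and \eqref{eq:ahat} equals $a$. So the contract produces the flow $p$, whatever the other charges are. The conditions of Hypothesis~\ref{hyp:smooth} on $\hat a_i$, $\hat q_e$ and $\bar r$ also hold.

Using $c_\lambda S(\lambda^S-a)=k(\bar\lambda_S-a)$, we find
\[
\begin{aligned}
\partial_{\lambda^S}\cH&=\bar\beta_S(\lambda^S-\bar\lambda_S)+c_\lambda S(\lambda^S-a)=0,\\
\lambda^I\partial_{\lambda^I}\cH&=\bar\beta_I\lambda^I(\lambda^I-\bar\lambda_I)+\beta a\lambda^ISI\,z_{\rm inf}
=-\bar\beta_I\bar\lambda_I^2\,v(1-v)+k\bar\lambda_S^2\,x(1-x)=0 .
\end{aligned}
\]
Let $\cH^0_t$ be the Hamiltonian when all charges other than $z_{\rm inf}$ are zero. Now add the smooth recovery charge
\[
z_{\rm rec}(t)=\frac{c_0(p_T)+f_0(\lambda_T)-\cH^0_t}{\gamma I_t}.
\]
It adds $\gamma I_tz_{\rm rec}(t)$ to $\cH_t$ and changes neither $p$ nor $\partial_\lambda\cH$. Hence \eqref{eq:rest} holds, and Theorem~\ref{thm:grad} gives the last assertion.
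\end{proof}

\end{document}
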